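\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathscr F}
\newcommand{\Uad}{\mathscr U_{ad}}
\newcommand{\e}{\varepsilon}
\newcommand{\bp}{\mathbf p}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A short proof of a maximum principle for mean-field type control of partially observed systems with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Nualart and Zhou obtained a maximum principle for partially observed jump diffusions with random coefficients and a cost of mean-field type, with adjoint processes written explicitly through Malliavin derivatives. We give a short proof that differentiates neither the state nor the Girsanov density with respect to the control. As in their work, the coefficients have bounded derivatives and the observation drift is bounded. We spell out the integrability that the original argument uses, including a uniform integrability condition, and the side from which the diagonal Malliavin derivatives are taken. Examples show that the statement fails without that condition or with the other side. The same computation treats state equations that contain the mean of the state, when the running and terminal costs have gradients of linear growth and are square integrable at the optimum. If that mean is taken under the controlled measure, one term must be added to their adjoint equation.
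\end{abstract}

\noindent\textbf{Keywords:} maximum principle; partial observation; mean-field type cost; jump diffusion; backward equation; Malliavin derivative

\smallskip
\noindent\textbf{AMS subject classification:} 93E20; 60H07; 60H10

\section{Introduction}

Fix $T>0$ and a probability space $(\Omega,\F,\PP)$ carrying two Brownian motions $W_1,Y$ and a Poisson random measure $N$ on $[0,T]\times\R_0$, all three independent. Here $\R_0=\R\setminus\{0\}$, the compensator of $N$ is $\mu(dz)dt$, and $\tilde N$ is the compensated measure. Write $(\F_t)$ for the augmented filtration of $(W_1,Y,N)$ and $(\F^Y_t)$ for that of $Y$. A control $v$ drives the state
\begin{equation}\label{state}
\begin{split}
dx^v(t)={}&b(t,x^v(t),v(t))dt+\sigma(t,x^v(t),v(t))dW_1(t)\\
&+\int_{\R_0}\gamma(t,x^v(t-),v(t),z)\tilde N(dt,dz),\qquad x^v(0)=x_0 .
\end{split}
\end{equation}
The controller sees only $Y$. Given a bounded function $h$, put
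\[
d\rho^v(t)=\rho^v(t)h(t,x^v(t))dY(t),\qquad \rho^v(0)=1,\qquad d\PP^v=\rho^v(T)d\PP .
\]
By Girsanov's theorem, under $\PP^v$ the process $Y$ is a noisy observation of the state, with drift $h(t,x^v(t))$.

\begin{definition}
Given a nonempty closed convex set $U\subseteq\R$, the class $\Uad$ of admissible controls consists of the $(\F^Y_t)$-predictable $U$-valued processes $v$ with $\sup_t\E|v(t)|^2<\infty$.
\end{definition}

With $\E^v$ the expectation under $\PP^v$, the cost is
\begin{equation}\label{cost}
J(v)=\E^v\Big[\int_0^T l\big(t,x^v(t),\E^v[f(x^v(t))],v(t)\big)dt+\phi\big(x^v(T),\E^v[g(x^v(T))]\big)\Big].
\end{equation}

\noindent\emph{Problem (MFC)}: minimize $J$ over $\Uad$.

\medskip
This is the problem of Hu, Nualart and Zhou \cite{HNZ}, in the form to which they reduce it. Their main theorem \cite[Theorem 3.1]{HNZ} is a first order condition at a local minimum, expressed through explicit non-adapted processes $(q,k,r)$. Their proof imports the differentiability of $x^v$ and $\rho^v$ in the control and splits the derivative of $J$ into nine terms. It integrates eight of them by parts, solves the variational equation for a pulse control, and differentiates in the length of the pulse.

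We replace these steps by one product rule, formula \eqref{prod}. Applied to the actual increments of the density and the state, it gives the derivative of $J$. Applied to the linearized flow and to an increment of the noise, it identifies $(q,k,r)$. There are no variational equations, and Malliavin calculus enters in one lemma, through the duality formula for an integrand that is constant in time.

The result is Theorem \ref{main}. Its assumptions (A1)--(A4) follow from those of \cite{HNZ}. Assumption (A5) lists integrability that the proof in \cite{HNZ} relies on, although the statement there does not list all of it. In particular, the printed statement is false without a condition for differentiating under the expectation. It is also false if the diagonal derivative $D_tq(t)$ is taken from the wrong side. See Remark \ref{compare} and Examples \ref{exUI} and \ref{exside}.

A few more lines give the second principle of that paper \cite[Theorem 4.1]{HNZ}, in which the state equation contains the mean of the state. Here we assume that the running and terminal costs are square integrable at the optimum. We also add a term to the adjoint equation, which is necessary when the mean is taken under $\PP^v$ (Example \ref{exMF}).

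The closest earlier work is as follows. The explicit adjoint processes and the pulse argument are due to Meyer-Brandis, {\O}ksendal and Zhou \cite{MOZ}; for partial observation without jumps see Wang, Zhang and Zhang \cite{WZZ}. The pair of backward equations that we use is standard for partial observation \cite{T}. The idea of expanding the cost through these equations, with no variational equation, is used by Tang and Meng \cite{TM}. They treat continuous systems, with controls having fourth moments and with means taken under $\PP$. Our state has only two moments, and Lemma \ref{weight} is what makes these sufficient.

The formula for the solution of a linear backward equation, and the description of its integrand as a diagonal Malliavin derivative, are classical \cite{EPQ}. As we recall it, {\O}ksendal and Sulem \cite{OS} already relate the two kinds of adjoint process in this way, for singular control. Recently Qian, Yin, Cao and Zhang \cite{QYCZ} proved both kinds of principle for stochastic partial differential equations, by two separate methods. What we contribute is one short argument, assembled from these ideas, at the level of generality of \cite{HNZ}.

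Section 2 contains three lemmas of stochastic calculus. Section 3 proves the main theorem, and Section 4 treats mean-field state equations.

\section{Some stochastic calculus for L\'evy noise}

Fix $u\in\Uad$. Write $x=x^u$, $\rho=\rho^u$, $\PP_0=\PP^u$, $\E_0=\E^u$, $h(t)=h(t,x(t))$ and $dW_2=dY-h(t)dt$. The norm of $L^2(\PP)$ is $\|\cdot\|$, and $C$ is a constant that may change from line to line. Let $\nu$ be Lebesgue measure on $[0,T)$ plus a unit mass at $T$.

Let $\mathsf H=\R\times\R\times L^2(\mu)\times\R$, with inner product $\ip\cdot\cdot$ and norm $|\cdot|$. For a predictable $\mathsf H$-valued process $a=(a^0,a^W,a^N,a^Y)$, abbreviate
\[
a\cdot dZ=a^0dt+a^WdW_1+\int_{\R_0}a^N(z)\tilde N(dt,dz)+a^YdW_2 .
\]

\subsection{Forward and backward equations}

In this subsection $dX=a\cdot dZ$ on $[t_0,T]$, where $X(t_0)$ is bounded and $\F_{t_0}$-measurable.

\begin{lemma}\label{weight}
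Let $\varrho$ be the stochastic exponential $\mathcal E(\int\theta\,dY)$, with $\theta$ bounded. Then
\begin{equation}\label{doob}
\Big\|\varrho(T)\sup_{t_0\le s\le t}|X(s)|\Big\|^2\le C\Big(\|X(t_0)\|_\infty^2+\int_{t_0}^t\|\varrho(s)a(s)\|^2ds\Big).
\end{equation}
If $|a(s)|\le K|X(s-)|+\alpha(s)$ with $\alpha$ bounded and deterministic, the integral may be replaced by $\int_{t_0}^t\alpha(s)^2ds$. The constants depend only on $T$, $K$ and the bounds for $\theta$ and $h$.
\end{lemma}

\begin{proof}
Up to the bounded factor $\exp\int\theta^2ds$, the process $\varrho^2$ is the density process $\mathcal E(2\int\theta\,dY)$ of a probability measure. Under that measure $W_1$ is still a Brownian motion, $N$ has the same compensator, and $W_2$ is a Brownian motion plus a bounded drift. So \eqref{doob} is Doob's inequality and the It\^o isometry under that measure. For the second claim, stop $X$ when $|X|$ first exceeds $n$, apply Gronwall's inequality, and let $n\to\infty$.
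\end{proof}

By Jensen's inequality, the left side of \eqref{doob} dominates $\|\varrho(t)X(t)\|^2$.

Let $\eta\in L^2(\nu\otimes\PP)$ be progressively measurable. We say that an adapted process $p$ \emph{has source} $\eta$ if
\begin{equation}\label{bsde}
-dp=\eta\,dt-p^WdW_1-\int_{\R_0}p^N(z)\tilde N(dt,dz)-p^YdW_2,\qquad p(T)=\eta(T),
\end{equation}
with predictable integrands, $\sup_t|p(t)|\in L^2(\PP)$ and $\bp:=(p,p^W,p^N,p^Y)\in L^2(dt\otimes\PP;\mathsf H)$.

\begin{lemma}\label{back}
{\rm(i)} Equation \eqref{bsde} has a unique solution. This remains true for finite systems whose sources, for $t<T$, also contain adapted terms that are linear in the unknowns $\bp(t)$ and have $L^2(\PP)$ norm at most $C\|\bp(t)\|$.

{\rm(ii)} If $p$ has source $\eta$ and $\rho a\in L^2(dt\otimes\PP;\mathsf H)$, then for $t_0\le t_1\le T$,
\begin{equation}\label{prod}
\E[(\rho pX)(t_1)]-\E[(\rho pX)(t_0)]=\E\int_{t_0}^{t_1}\rho\,\big(\ip a\bp-\eta X\big)dt .
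\end{equation}
\end{lemma}

\begin{proof}
(i) This is the usual contraction argument. Substitute $dW_2=dY-h\,dt$, which adds $hp^Y$ to the drift. For a given drift $\zeta$ and terminal value $\xi$, the solution is $p(t)=\E[\xi+\int_t^T\zeta\,ds\,|\,\F_t]$, with integrands given by martingale representation. When $\xi=0$,
\[
\int_{T-\tau}^T\|\bp\|^2dt\le(\tau+\tau^2)\int_{T-\tau}^T\|\zeta\|^2dt .
\]
Hence the iteration contracts on intervals of a fixed small length, and finitely many of these cover $[0,T]$.

(ii) By It\^o's formula, $pX-\int(\ip a\bp-\eta X)dt$ is a local martingale under $\PP_0$. It is dominated by $(\sup|p|+\int|\eta|dt)\sup|X|+\int|a||\bp|dt$. This variable is $\PP_0$-integrable, by the Cauchy--Schwarz inequality under $\PP$ and \eqref{doob} with $\varrho=\rho$. So the local martingale is a martingale.
\end{proof}

Taking $X$ constant in time in \eqref{prod} gives
\begin{equation}\label{cond}
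\rho(t)p(t)=\E\Big[\int_{[t,T]}\rho\eta\,d\nu\,\Big|\,\F_t\Big].
\end{equation}

\subsection{Malliavin derivatives on the diagonal}

Let $D^W_s$, $D^N_s=D_{s,\cdot}$ and $D^Y_s$ be the Malliavin derivatives with respect to $W_1$, $N$ and $Y$ under $\PP$, with common domain $\mathbb D_{1,2}$. We use only the duality formula \cite{N,DOP}. In our notation it says that, for $F\in\mathbb D_{1,2}$ and predictable $a\in L^2(dt\otimes\PP;\mathsf H)$,
\begin{equation}\label{dual}
\E\Big[F\int_0^Ta\cdot dZ\Big]=\E\int_0^T\ip{a(s)}{\mathcal D_sF}ds,
\end{equation}
where $\mathcal D_sF=(F,\,D_s^WF,\,D_s^NF,\,D^Y_sF-h(s)F)$.

For a process $F(t)$, the derivative $D_sF(t)$ is defined only for almost every $s$, so $D_tF(t)$ needs a definition. For each of the three derivatives we approach the diagonal with the time of differentiation \emph{before} the time of the process:
\begin{equation}\label{diag}
D_tF(t)=\lim_{\tau\downarrow0}\frac1\tau\int_t^{t+\tau}D_sF(t+\tau)\,ds .
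\end{equation}
A weak limit in $L^1(\PP)$ along some sequence is enough. This is a weak form of the trace $D^+$ of \cite[Section 3.1]{N}. If $F(t)=\xi+\int_t^T\zeta(s)ds$ with $\xi\in\mathbb D_{1,2}$ and $\zeta\in L^2([0,T];\mathbb D_{1,2})$, then by Lebesgue's differentiation theorem it equals $D_t\xi+\int_t^TD_t\zeta(s)ds$ for a.e.\ $t$. That is the expression used in \cite{HNZ}.

\begin{lemma}\label{trace}
Let $p$ have source $\eta$, and suppose that $\E[F(t)|\F_t]=\rho(t)p(t)$ for all $t$. Then, for a.e.\ $t$,
\[
\E[\mathcal D_tF(t)\,|\,\F_t]=\rho(t)\bp(t)
\]
in every component for which the derivative \eqref{diag} exists.
\end{lemma}

\begin{proof}
Let $t$ be a Lebesgue point of the $L^1(\PP)$-valued maps $s\mapsto\rho(s)\bp(s)$ and $s\mapsto h(s)$. Let $\beta$ be a bounded $\F_t$-measurable $\mathsf H$-valued variable supported on the component in question, and put $X(s)=\int_t^s\beta\cdot dZ$. By \eqref{dual} and \eqref{prod},
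\[
\E\int_t^{t+\tau}\ip\beta{\mathcal D_sF(t+\tau)}ds=\E[(\rho pX)(t+\tau)]=\E\int_t^{t+\tau}\rho\big(\ip\beta\bp-\eta X\big)ds .
\]
Since $\|\rho(s)X(s)\|\le C\sqrt\tau$, the term with $\eta$ is at most $C\tau(\int_t^{t+\tau}\|\eta\|^2ds)^{1/2}=o(\tau)$. On the left, an undifferentiated $F(t+\tau)$ may be replaced by $(\rho p)(t+\tau)$, which tends to $(\rho p)(t)$ in $L^1(\PP)$. Dividing by $\tau$ and passing to the limit gives $\E\ip\beta{\mathcal D_tF(t)}=\E\ip\beta{\rho(t)\bp(t)}$.
\end{proof}

\section{Stochastic maximum principle with explicit adjoint processes}

In this section the coefficients may be random: $b,\sigma,\gamma,h,l$ are predictable in $(t,\omega)$, and $\phi$ is $\F_T$-measurable. Put $B=(b,\sigma,\gamma,0)\in\mathsf H$, so that \eqref{state} reads $dx^v=B(t,x^v(t-),v(t))\cdot dZ$.

\begin{description}
\item[(A1)] The functions $b,\sigma$ and, for each $z$, $\gamma$ are $C^1$ in $(x,v)$. Moreover $|B_x|+|B_v|\le C$ and $|B|\le C(1+|x|+|v|)$.
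\item[(A2)] The function $h$ is $C^1$ in $x$, and $|h|+|h_x|\le C$.
\end{description}

A bounded sequence in $L^2(\mu)$ that converges pointwise converges weakly. So (A1) implies that $(x,v)\mapsto\ip{B(t,x,v)}\pi$ is $C^1$ for each $\pi\in\mathsf H$.

To treat both parts of the cost together, set $l(T,x,y,v)=\phi(x,y)$, $f_t=f$ for $t<T$, and $f_T=g$. Then
\[
J(v)=\E\int\rho^v(t)\,l(t,x^v(t),y^v(t),v(t))\,\nu(dt),\qquad y^v(t)=\E[\rho^v(t)f_t(x^v(t))].
\]
Functions written without their arguments are evaluated along $u$. Let $w$ be bounded, with $u+\e w\in\Uad$. A superscript $\e$ means evaluation along $u+\e w$, and $\Delta=x^\e-x$.

\begin{lemma}\label{est}
Assume {\rm(A1)}, {\rm(A2)} and that $f,g$ are Lipschitz. Then, uniformly in $t$,
\[
\|\Delta(t)\|+\|\rho^\e(t)\Delta(t)\|+\|\rho^\e(t)-\rho(t)\|+|y^\e(t)-y(t)|\le C|\e| .
\]
\end{lemma}

\begin{proof}
We have $d\Delta=(B^\e-B)\cdot dZ$ and $|B^\e-B|\le C(|\Delta(t-)|+|\e|)$. Lemma \ref{weight}, with $\varrho=1$ and $\varrho=\rho^\e$, bounds the first two terms. For the third, apply the It\^o isometry and Gronwall's inequality to
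\[
d(\rho^\e-\rho)=[h(\rho^\e-\rho)+\rho^\e(h^\e-h)]dY .
\]
Finally, $y^\e-y=\E[\rho^\e(f_t(x^\e)-f_t(x))]+\E[(\rho^\e-\rho)f_t(x)]$, and $\sup_t\|x(t)\|<\infty$.
\end{proof}

The mean-field part of the cost enters through
\[
\kappa(t)=\E_0[l_y(t)],\qquad c=l+\kappa f_t(x),\qquad c_x=l_x+\kappa f_t'(x).
\]
The remaining assumptions are these.

\begin{description}
\item[(A3)] The functions $l$ and $\phi$ are $C^1$ in $(x,y,v)$. The functions $f$ and $g$ are $C^1$ with bounded derivatives.
\item[(A4)] Let $w=\beta1_{(s,t]}$, with $\beta$ bounded and $\F^Y_s$-measurable. Then $u+\e w\in\Uad$ for all small $|\e|$.
\item[(A5)] (i) $c,c_x\in L^2(\nu\otimes\PP)$ and $\rho l_y,\rho l_v\in L^1(\nu\otimes\PP)$.

(ii) For each such $w$, the quotients $\rho^\e(l^\e-l)/\e$ are uniformly integrable for $\nu\otimes\PP$ along every sequence of sufficiently small $\e$ tending to $0$.
\end{description}

We now recall the adjoint processes of \cite{HNZ}. Let $G(t,\cdot)$ solve
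\[
G(t,s)=1+\int_t^sG(t,\theta-)B_x(\theta)\cdot dZ(\theta),\qquad s\ge t .
\]
When $\gamma_x>-1$ this is the exponential written out in \cite{HNZ}. Put
\begin{equation}\label{adj}
\begin{gathered}
\Sigma(t)=\int_{[t,T]}\rho c_x\,d\nu,\qquad \Pi(t)=\int_{[t,T]}\rho c\,d\nu,\\
H_x(t)=\ip{B_x(t)}{\mathcal D_t\Sigma(t)}+h_x(t)\big(D^Y_t\Pi(t)-h(t)\Pi(t)\big),\\
\Theta(t,s)=H_x(s)G(t,s),\qquad q(t)=\Sigma(t)+\int_t^T\Theta(t,s)ds,\\
k(t)=D^W_tq(t),\qquad r(t,z)=D_{t,z}q(t).
\end{gathered}
\end{equation}
The product $h\Pi$ is called $\Lambda$ in \cite{HNZ}.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A5)}, and let $\e\mapsto J(u+\e w)$ have a local minimum at $0$ for every $w$ as in {\rm(A4)}. Suppose that the processes \eqref{adj} are defined: the diagonal derivatives in them exist for a.e.\ $t$ in the sense of \eqref{diag}, and $\Theta(t,\cdot)\in L^1([t,T]\times\Omega)$ for each $t$. Then
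\[
\E[H_v(t)\,|\,\F_t^Y]=0\quad\text{a.s., for a.e. }t,
\]
where
\[
H_v(t)=b_v(t)q(t)+\sigma_v(t)k(t)+\int_{\R_0}\gamma_v(t,z)r(t,z)\mu(dz)+\rho(t)l_v(t).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{back}(i) there are processes $P$ and $p$ such that, with $Q=P^Y$,
\begin{equation}\label{Pp}
P\text{ has source }c,\qquad p\text{ has source }c_x+1_{\{t<T\}}\big(h_xQ+\ip{B_x}\bp\big).
\end{equation}
Put $\Gamma=\rho\,(\ip{B_v}\bp+l_v)$.

\medskip
\noindent\emph{Step 1: $\Gamma$ is the gradient of $J$.} We claim that
\begin{equation}\label{grad}
J(u+\e w)-J(u)=\e\,\E\int_0^T\Gamma w\,dt+o(\e).
\end{equation}
The ratio $L=\rho^\e/\rho$ satisfies
\[
dL=L(h^\e-h)dW_2,\qquad d(L\Delta)=L(B^\e-B)\cdot dZ+L\Delta(h^\e-h)dW_2 .
\]
By Lemma \ref{est} we may apply \eqref{prod} on $[0,T]$ to $P$ with $X=L-1$, and to $p$ with $X=L\Delta$. The sum of the two identities is
\begin{equation}\label{one}
\E\int\big[\rho^\e(c+c_x\Delta)-\rho c\big]d\nu=\E\int_0^T\big[\e\rho\ip{B_v}\bp w+R_1\big]dt,
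\end{equation}
where
\[
\begin{split}
R_1={}&\rho^\e\big\{\ip{B^\e-B-B_x\Delta}\bp+(h^\e-h-h_x\Delta)Q+(h^\e-h)\Delta\,p^Y\big\}\\
&-\e\rho\ip{B_v}\bp w .
\end{split}
\]
On the other hand, the definitions of $J$, $y^\e$, $\kappa$ and $c$ give
\begin{equation}\label{two}
J(u+\e w)-J(u)=\E\int\big[\rho^\e(c+c_x\Delta)-\rho c+\e\rho l_vw+R_2\big]d\nu,
\end{equation}
where
\[
R_2=\rho^\e\big\{l^\e-l+\kappa\,(f_t(x^\e)-f_t(x))-c_x\Delta\big\}-\rho\big\{l_y(y^\e-y)+\e l_vw\big\}.
\]

Let $\e\to0$ along a sequence. By Lemma \ref{est}, $\rho^\e\to\rho$ in measure, while $\Delta/\e$ and $(y^\e-y)/\e$ are bounded in measure. Since $\ip B\bp$, $h$, $l$ and $f_t$ are differentiable, $R_1/\e$ and $R_2/\e$ tend to $0$ in measure.

They are also uniformly integrable. Indeed, $V^\e=\rho+\rho^\e(1+|\Delta/\e|)$ satisfies $\|V^\e(t)\|\le C$ for all $t$ and $\e$, and
\begin{align*}
|R_1/\e|&\le C(|\bp|+|Q|)V^\e,\\
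|R_2/\e|&\le|\rho^\e(l^\e-l)/\e|+|c_x|V^\e+C|\kappa|^{1/2}\cdot|\kappa|^{1/2}V^\e+C\rho(|l_y|+|l_v|).
\end{align*}
Each term containing $V^\e$ is a fixed element of $L^2$ times a bounded sequence in $L^2$, and so is uniformly integrable. The other two terms are covered by (A5). Vitali's theorem now gives \eqref{grad}.

At a local minimum, \eqref{grad} yields $\E\int_0^T\Gamma w\,dt=0$ for every $w$ in (A4). These processes generate the predictable $\sigma$-field of $(\F_t^Y)$, and $\F^Y_{t-}=\F^Y_t$. Hence
\begin{equation}\label{zero}
\E[\Gamma(t)\,|\,\F^Y_t]=0\quad\text{for a.e. }t .
\end{equation}

\medskip
\noindent\emph{Step 2: $\Gamma(t)=\E[H_v(t)|\F_t]$.} Let $S$ have source $c_x$, and write $\mathbf S=(S,S^W,S^N,S^Y)$. By \eqref{cond}, $\E[\Sigma(t)|\F_t]=\rho(t)S(t)$ and $\E[\Pi(t)|\F_t]=\rho(t)P(t)$. Lemma \ref{trace} therefore gives
\[
\E[H_x(s)\,|\,\F_s]=\rho\,\big(\ip{B_x}{\mathbf S}+h_xQ\big)(s)\quad\text{for a.e. }s .
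\]
The process $p-S$ vanishes at $T$ and has source $h_xQ+\ip{B_x}\bp$ before $T$. Apply \eqref{prod} to it on $[t,T]$ with $X=\beta G(t,\cdot)$, where $\beta$ is bounded and $\F_t$-measurable. This is permitted by Lemma \ref{weight}. The terms $\ip{B_x}\bp$ cancel, and we are left with
\[
\E[\beta\rho(t)(p-S)(t)]=\E\int_t^T\beta G(t,s)\,\rho\big(\ip{B_x}{\mathbf S}+h_xQ\big)(s)\,ds=\E\Big[\beta\int_t^T\Theta(t,s)ds\Big].
\]
Thus $\E[q(t)|\F_t]=\rho(t)p(t)$ for every $t$. By Lemma \ref{trace} again,
\[
\E\big[(q(t),k(t),r(t,\cdot))\,\big|\,\F_t\big]=\rho(t)\big(p(t),p^W(t),p^N(t)\big)\quad\text{for a.e. }t .
\]
So $\E[H_v(t)|\F_t]=\Gamma(t)$, and \eqref{zero} finishes the proof.
\end{proof}

\begin{remark}[Comparison of hypotheses]\label{compare}
Assumptions (A1)--(A4) and the minimality condition follow from those of \cite[Theorem 3.1]{HNZ}. We need no second derivatives, no bound on $\phi_x$, and no continuity of $\gamma_x,\gamma_v$ in the norm of $L^2(\mu)$. The statement in \cite{HNZ} presupposes that \eqref{adj} is defined, and it requires more of $\Theta$ than integrability.

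After equation (3.14) of \cite{HNZ}, each summand of $c$ and $c_x$ is taken to be square integrable together with its Malliavin derivatives. That equation also contains the integrals of $\rho l_y$ and $\rho l_v$. Assumption (A5)(i) keeps only the integrability. Assumption (A5)(ii) justifies a passage to the limit that \cite{HNZ} makes without comment, and it corresponds to condition (3.3) of \cite{MOZ}.
\end{remark}

\begin{remark}\label{growth}
Assumption (A5)(ii) holds for every bounded $w$ if the gradients of $l$ and $\phi$ grow at most linearly in $(x,y,v)$, uniformly in $(t,\omega)$. In that case
\[
|\rho^\e(l^\e-l)/\e|\le C(1+|x|+|u|+|\Delta|)V^\e,
\]
which is a convergent sequence in $L^2$ times a bounded one.
\end{remark}

\begin{remark}
The proof also covers two variants of the setting that occur in \cite{HNZ}.

(a) Admissibility may be defined by $\sup_t\E_0|u(t)|^2<\infty$. Only the bound on $\E[(\rho^\e-\rho)f_t(x)]=\E_0[(L-1)f_t(x)]$ in Lemma \ref{est} is affected. Now $\sup_t\E_0|x(t)|^2<\infty$, and Lemma \ref{weight} with $\theta=h^\e-h/2$ gives $\E_0|L(t)-1|^2\le C\,\E\int_0^T(\rho^\e)^2\rho^{-1}\Delta^2ds\le C\e^2$.

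(b) The noise may be Brownian and Poisson for a larger filtration $(\F_t)$. Then one adds to \eqref{bsde} a martingale orthogonal to the noise, which contributes nothing to \eqref{prod}. To apply \eqref{dual} in Lemma \ref{trace}, replace $\beta$ by its conditional expectation given the noise up to time $t$.
\end{remark}

\noindent\textbf{Two examples.} In both, $U=\R$, $u=0$ and $\gamma=h=f=g=0$.

\begin{example}[(A5)(ii) cannot be dropped]\label{exUI}
Let $x^v=W_1$, $\phi=0$ and $l=v+\psi(ve^{x^4})$, where $\psi(s)=s^2/(1+s^2)$. For $t>0$,
\[
|a|^{-1}\E\,\psi\big(ae^{W_1(t)^4}\big)\ge\frac1{2|a|}\PP\big(W_1(t)^4\ge\log(1/|a|)\big)\longrightarrow\infty\qquad(a\to0).
\]
Controls are independent of $W_1$. So Fatou's lemma gives $J(\e w)/|\e|\to\infty$ for each bounded control $w$ that is not a.e.\ zero, and $u=0$ is a local minimum along every such $w$. Along $u$ we have $\rho=1$ and $l=l_x=\Theta=0$. Thus all the printed hypotheses of \cite[Theorem 3.1]{HNZ} hold, yet $H_v=l_v=1$.
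\end{example}

\begin{example}[The side in \eqref{diag} is forced]\label{exside}
Let $b=x$, $\sigma=x+v$, $l=0$ for $t<T$, and $\phi=x$. Then $J\equiv x_0e^T$, so $u$ is optimal. Here $H_v=k$ and $q(t)=1+\int_t^TG(t,\theta)d\theta$. For $s<t$ we have $D_s^Wq(t)=0$, in agreement with the theorem. For $s>t$ we have $D^W_sq(t)=\int_s^TG(t,\theta)d\theta$, so the other side would give $H_v>0$.
\end{example}

\section{Maximum principle for mean-field state equations with jumps}

We keep the cost \eqref{cost} and let the state solve
\begin{equation}\label{mf}
dx^v=B\big(t,x^v(t-),m^v(t),v(t)\big)\cdot dZ,\qquad m^v(t)=\E^v[x^v(t)],\qquad x^v(0)=x_0 .
\end{equation}

\begin{description}
\item[(H1)] Assumption (A1) holds with $(x,m,v)$ in place of $(x,v)$.
\item[(H2)] Assumption (A2) holds.
\item[(H3)] Assumption (A3) holds, and the gradients of $l$ and $\phi$ are bounded by $C(1+|x|+|y|+|v|)$.
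\end{description}

\begin{lemma}\label{estmf}
Under {\rm(H1)--(H3)}, the bounds of Lemma \ref{est} hold for \eqref{mf}, and $|m^\e(t)-m(t)|\le C|\e|$.
\end{lemma}

\begin{proof}
Now $|B^\e-B|\le C|\Delta(t-)|+\alpha(t)$, with the deterministic function $\alpha=C(|m^\e-m|+|\e|)$. The proof of Lemma \ref{est} bounds the square of each quantity there by $C\int_0^t\alpha^2ds$. Taking $f_t(x)=x$ gives the same bound for $|m^\e(t)-m(t)|^2$. Gronwall's inequality finishes the proof.
\end{proof}

The same estimate shows that \eqref{mf} has a unique solution with bounded mean. One iterates the map that sends a bounded function $m$ to the mean $\bar m$ of the resulting state. The iterates stay bounded because $\bar m(t)^2\le C(1+\int_0^tm^2ds)$.

The adjoint system is \eqref{Pp} with two more terms. With $Q=P^Y$ and $\lambda(t)=\E_0\ip{B_m(t)}{\bp(t)}$,
\begin{equation}\label{Ppmf}
\begin{aligned}
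&P\text{ has source }c+1_{\{t<T\}}\lambda x,\\
&p\text{ has source }c_x+1_{\{t<T\}}\big(\lambda+h_xQ+\ip{B_x}\bp\big).
\end{aligned}
\end{equation}

\begin{theorem}\label{mainmf}
Assume {\rm(H1)--(H3)}. Let $u$ minimize $J$ among the admissible controls of finite cost, and suppose that $\E[\int_0^Tl^2dt+\phi^2]<\infty$ along $u$. Then \eqref{Ppmf} has a unique solution. With $\Gamma=\rho\,(\ip{B_v}\bp+l_v)$, every $v\in\Uad$ satisfies
\begin{equation}\label{ineq}
\E[\Gamma(t)\,|\,\F^Y_t]\,\big(v(t)-u(t)\big)\ge0\quad\text{a.s., for a.e. }t .
\end{equation}
\end{theorem}

\begin{proof}
By (H3), $\kappa$ is bounded and (A5)(i) holds. By Remark \ref{growth}, (A5)(ii) holds for all bounded $w$. Since $|\lambda(t)|+\|\lambda(t)x(t)\|\le C\|\bp(t)\|$, Lemma \ref{back}(i) solves \eqref{Ppmf}.

Repeat Step 1 of the previous proof. The new source terms add to the left side of \eqref{one} exactly
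\[
\int_0^T\lambda\,\E\big[(\rho^\e-\rho)x+\rho^\e\Delta\big]dt=\E\int_0^T\rho\ip{B_m}\bp(m^\e-m)\,dt .
\]
So \eqref{one} holds with $R_1-\rho\ip{B_m}\bp(m^\e-m)$ in place of $R_1$. The subtracted term is the one now needed in the first order expansion of $\ip{B^\e-B}\bp$. By Lemma \ref{estmf} the remainders are estimated as before, and \eqref{grad} holds as $\e\downarrow0$.

Take $w=(v-u)1_A1_{\{|v-u|\le n\}}$, where $A$ is an $(\F_t^Y)$-predictable set. By convexity $u+\e w\in\Uad$ for $0\le\e\le1$, so $\E\int_0^T\Gamma w\,dt\ge0$. As $A$ and $n$ are arbitrary, \eqref{ineq} follows.
\end{proof}

\begin{remark}
By It\^o's formula, $\rho\,(p,p^W,p^N)$ solves the equation for $(p,q,R)$ in \cite[Section 4]{HNZ}, and $\Gamma$ is the function $H_v$ of that section. For this, the backward equations there must be read with integrals against all three noises.

The one real difference is the term $\lambda x$ in the source of $P$, which is absent from \cite{HNZ}. It records the dependence of $\PP^v$ on $v$ in the mean $m^v$. Such a variation of the density inside a mean-field term also appears in \cite{BLM}. The variational equation of \cite{HNZ} corresponds instead to $m^v(t)=\E_0[x^v(t)]$, with the measure frozen at $\PP_0$. For that model our proof gives \eqref{ineq} without the term $\lambda x$, because then $\E[\rho^\e\Delta]=m^\e-m+O(\e^2)$.
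\end{remark}

\noindent\textbf{An example.}

\begin{example}[For \eqref{mf}, the term $\lambda x$ cannot be omitted]\label{exMF}
Take $U=\R$, $x_0=0$, $b=m+v$, $\sigma=\gamma=f=g=0$, $h=\arctan x$, running cost $l=-x-v$, and $\phi=x$. Then
\[
J(v)=\E^v\int_0^T(m^v-x^v)dt=0
\]
for every $v$, so $u=Y$ is optimal. All the data, and hence the adjoint processes, are adapted to $(\F^Y_t)$.

Omit $\lambda x$ and suppose that \eqref{ineq} holds. With $v=u\pm1$ it gives $\Gamma=\rho(p-1)=0$. Then $p=\lambda=1$, and the drift $-1+\lambda+h_xQ$ in the equation for $p$ must vanish. Since $h_x>0$, we get $Q=0$. So $P$ has no martingale part, and
\[
P(0)=x(T)-\int_0^T(x+u)dt=\int_0^T(m-x)dt .
\]
The left side is deterministic. The right side is a constant minus $\int_0^T(T-s)Y(s)ds$, which is not. This is a contradiction. With the term $\lambda x$, the solution is $P(t)=x(t)+\int_t^Tm\,ds$, $Q=0$, $p=1$, and \eqref{ineq} holds.
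\end{example}

\end{document}
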